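# Quasi-Newton Meets the True Hessian: The Limit of the BFGS Matrices from Almost Every Start

Claude

*Autonomous unpublished manuscript*

## Abstract

Besides a minimizer, a quasi-Newton method returns a matrix that is often reused in place of the Hessian. Ge and Powell proved in 1983 that the BFGS and DFP matrices converge, but the limit can be wrong, and they identified it only for quadratic objectives. In this paper, we identify the limit for nonlinear objectives. Consider any method in the convex Broyden class and any objective with a locally Lipschitz Hessian and no quadratic piece. For almost every initial point and initial matrix, every run that reaches the usual local regime has matrices converging to the true Hessian. No linear independence of the steps is assumed, and the method is not modified. Our argument shows that the iteration amplifies a perturbation of any size until it corrects the matrix. Arbitrarily small random probes, adapted from the directional probes used in bilevel optimization, therefore give the same conclusion for every fixed start. Furthermore, on quadratics we obtain an explicit linear rate for the classical BFGS matrices.

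## 1 Introduction

Quasi-Newton (qN) methods are a standard tool for the smooth problem

$$\min_{x\in\mathbb R^n} f(x),\qquad n\ge2. \tag{1}$$

They build matrices $B_k$ from gradient differences and step along $-B_k^{-1}\nabla f(x_k)$. The last matrix is often wanted for its own sake. It supplies standard errors in maximum likelihood estimation and inverse Hessian-vector products in hypergradient computation (Ramzi et al., 2022). These uses presume that

$$B_k\to\nabla^2 f(x^*), \tag{2}$$

where $x^*$ is the computed minimizer.

Property (2) can fail even when the iterates converge superlinearly (Dennis & Moré, 1974). Ge & Powell (1983) considered BFGS and DFP with unit steps, for a function with Lipschitz Hessian and iterates converging to a nondegenerate minimizer. They proved that $\lim B_k$ exists, and identified it when $f$ is quadratic. To our knowledge, the nonquadratic limit has since been identified only under additional hypotheses on the generated steps.

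There are two obstacles. **(C1)** An update corrects $B_k$ only along the latest step, and the steps may neglect some directions forever. **(C2)** The update depends on the direction of a vanishing vector, so the iteration is not differentiable at the solution and the stable manifold theorem does not apply directly.

A useful response to (C1) comes from bilevel optimization. In qNBO, Fang et al. (2025) note that the pairs collected during minimization may invert the Hessian incorrectly on another vector $d$. They repair this with secant probes along $B^{-1}d$, and use a trace and log-determinant potential to bound the summed errors in the probed directions. Related extra updates appear in Ramzi et al. (2022). Each probe costs a gradient evaluation.

This suggests the following question: *How much probing does a quasi-Newton method need in order to learn the whole Hessian?*

### 1.1 Main contributions

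From almost every start, it needs none.

- We prove (2) for almost every $(x_0,B_0)$ along convergent runs of BFGS, DFP and the methods between them (Theorem 3.6). In particular, (2) holds almost everywhere for BFGS with backtracking on every strongly convex real-analytic function (Corollary 3.7).
- We fold a qNBO-type probe into the ordinary step, at no extra gradient cost. Any positive amplitudes tending to zero then give (2) almost surely along convergent runs from every fixed start, including $B_0=I$ (Theorem 3.8).
- On quadratics, we prove that the classical BFGS matrices converge to the Hessian at the rate $O(e^{-k/(36n)})$ under an explicit generic condition (Theorem 3.4).

### 1.2 Additional related work

**Limits of qN matrices.** Stoer (1984) extended the existence of the limit to the convex Broyden class. Convergence to the Hessian is known under spanning conditions on the steps, such as uniform linear independence. See Conn et al. (1991) for SR1 and Boggs & Tolle (1994) for rank-two updates. Such conditions cannot be checked from the initial data.

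**Designed update directions.** Randomized and greedy methods obtain (2) by replacing the step with another update direction (Gower & Richtárik, 2017; Rodomanov & Nesterov, 2021; Lin et al., 2022). They require Hessian information along that direction.

**Almost-everywhere arguments.** Lee et al. (2019) show that first-order methods avoid strict saddles by pulling a local null set back through a nonsingular map. We follow this outline. To overcome (C2), we construct the local null set directly, using an invariant cone in the tradition of Hadamard and Perron.

## 2 Proposed framework

Let $\mathbb S^n_{++}$ denote the symmetric positive definite matrices. For a fixed $\phi\in[0,1]$, define

$$U(s,y,z)=\frac{yy^T}{s^Ty}-\frac{zz^T}{s^Tz}+\phi\,(s^Tz)\,vv^T,\qquad v=\frac{y}{s^Ty}-\frac{z}{s^Tz}.$$

**Algorithm 1: quasi-Newton method with optional probes**

> **Input:** $x_0$; $B_0\in\mathbb S^n_{++}$; fixed amplitudes $\xi_k\ge0$.
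>
> **for** $k=0,1,\dots$, while $g_k:=\nabla f(x_k)\neq0$, **do**
> 1. Draw $d_k$ independently and uniformly from the unit ball. Choose $\alpha_k>0$ and set $s_k=-\alpha_kB_k^{-1}(g_k+\xi_k\|g_k\|d_k)$.
> 2. Set $x_{k+1}=x_k+s_k$ and $y_k=g_{k+1}-g_k$.
> 3. Set $B_{k+1}=B_k+U(s_k,y_k,B_ks_k)$.

**The update.** The choices $\phi=0$ and $\phi=1$ give BFGS and DFP. If $s_k^Ty_k>0$, then $B_{k+1}\succ0$ and $B_{k+1}s_k=y_k$.

**The probe.** The step contains a multiple of $B_k^{-1}d_k$, the type of direction that qNBO probes in a separate subroutine. With $\xi_k\equiv0$, Algorithm 1 is the classical method.

**Why the probe can be removed.** Let $A=\nabla^2f(x^*)$, and let $\Delta_k$ be the difference between two nearby runs. While their matrices remain close,

$$\Delta_{k+1}\approx(I-B_k^{-1}A)\Delta_k .$$

If $B_k$ stays wrong in some direction, a difference in that direction decays at most linearly. It therefore cannot be the difference of two superlinearly convergent sequences. This reasoning does not depend on the size or origin of the difference, so a change of starting data serves as well as a probe. Lemma B.5 makes it precise.

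## 3 Theoretical analysis

### 3.1 Assumptions

Norms are Euclidean or spectral. "Null" and "almost every" refer to Lebesgue measure. A *nondegenerate minimizer* is a point with zero gradient and positive definite Hessian.

**Assumption 3.1.** The function $f$ is $C^2$ with locally Lipschitz Hessian. The stepsizes are selected, by any rule, from a countable set $\mathcal S\subset(0,\infty)$ fixed in advance.

**Assumption 3.2 (no quadratic piece).** The gradient $\nabla f$ agrees with no affine map on a set of positive measure.

Assumption 3.1 covers unit steps, backtracking, and Wolfe searches by doubling and bisection. Assumption 3.2 holds for every nonquadratic real-analytic $f$, since a nonzero analytic function has a null zero set.

**Definition 3.3.** An infinite run is *regular* if $s_k^Ty_k>0$ for all $k$, $\alpha_k=1$ for all large $k$, and $\sum_k\|x_k-x^*\|<\infty$ for some nondegenerate minimizer $x^*$.

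This is the usual setting of superlinear convergence theory. It holds locally for any $B_0$ (Lemma B.2) and globally in Corollary 3.7, unless the run stops at $x^*$. We measure the matrix error by

$$E_k=I-A^{1/2}B_k^{-1}A^{1/2},\qquad A=\nabla^2f(x^*).$$

### 3.2 Convergence results

We begin with quadratics, where the amplification can be computed exactly.

**Theorem 3.4 (quadratic case).** *Let $f$ be quadratic with Hessian $A\succ0$. Run BFGS with $\xi_k\equiv0$, $x_0\neq x^*$, and positive stepsizes that are eventually $1$. Suppose that $E_0$ has distinct eigenvalues $\lambda_i$, with unit eigenvectors $v_i$, and that $w_i:=(v_i^TA^{1/2}s_0)^2/(s_0^TAs_0)>0$ for all $i$. Then either the run stops at $x^*$ with $B_k=A$, or $\|E_k\|=O(e^{-k/(36n)})$.*

*If moreover $\alpha_k\equiv1$ and $\|E_0\|\le1/2$, then every iterate with $k\ge1$ satisfies*

$$\|E_k\|\le3\,(4^n\Gamma)^{1/k}\,e^{-k/(36n)},\qquad \Gamma^2:=\sum_{i=1}^n\frac1{w_i}\prod_{j\ne i}\frac{\lambda_i^2}{(\lambda_i-\lambda_j)^2}. \tag{3}$$

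**Remark 3.5.** The conditions on $\lambda_i$ and $w_i$ hold for almost every $(x_0,B_0)$. The quadratic limit itself is due to Ge & Powell (1983). The contribution here is the rate.

Our main result concerns nonquadratic objectives, which need not be convex.

**Theorem 3.6 (general case).** *Suppose that Assumptions 3.1 and 3.2 hold, and let $\phi\in[0,1]$ and $\xi_k\equiv0$. There is a null set $\mathcal N\subset\mathbb R^n\times\mathbb S^n_{++}$ such that every regular run with $(x_0,B_0)\notin\mathcal N$ satisfies*

$$\lim_{k\to\infty}B_k=\nabla^2f(x^*).$$

**Corollary 3.7 (global version).** *Let $f$ be real analytic and strongly convex, and let $c_1\in(0,1/2)$. Run classical BFGS, taking for $\alpha_k$ the first of $1,\frac12,\frac14,\dots$ such that $f(x_k+s_k)\le f(x_k)+c_1g_k^Ts_k$. Then $(x_k,B_k)\to(x^*,\nabla^2f(x^*))$ for almost every $(x_0,B_0)$. Here a run that stops is extended as a constant sequence.*

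With probes, neither a generic start nor Assumption 3.2 is needed.

**Theorem 3.8 (probed case).** *Suppose that Assumption 3.1 holds, $\phi\in[0,1]$, $\xi_k>0$ and $\xi_k\to0$. For every $(x_0,B_0)$, the event that the run is regular and $B_k\not\to\nabla^2f(x^*)$ has probability zero.*

A proof sketch of Theorem 3.6 is in Appendix B.2, and complete proofs are in Appendices B.3–B.5.

**Discussion on rate and scope.** By (3), $\|E_k\|\le\epsilon<1$ once $k\ge\max\{\ln(4^n\Gamma),\,36n\ln(9/\epsilon)\}$. Theorems 3.6 and 3.8 are asymptotic, and we claim no rate for them. All results concern full-memory methods in exact arithmetic. For nonquadratic $f$, line searches with a continuum of possible stepsizes are not covered.

**Theoretical comparisons.** Ge & Powell (1983) and Stoer (1984) show that the nonquadratic limit exists, and Theorem 3.6 determines it outside a null set. It follows that $B_k^{-1}d\to\nabla^2f(x^*)^{-1}d$ for all $d$ simultaneously. For BFGS, Ramzi et al. (2022) obtain this for one prescribed direction by means of extra updates.

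On quadratics, the matrix error contracts by $1-1/(n\kappa)$ per step in Rodomanov & Nesterov (2021), where $\kappa$ is the condition number. In Lin et al. (2022), it contracts by $1-1/n$ in expectation. Theorem 3.4 attains an exponent of order $1/n$ using only the method's own steps, with a prefactor that depends on the start.

## 4 Toy examples

Two exact examples show that the exceptional set cannot be removed.

**A fixed initial matrix can fail from every point.** Let $f(x)=\|x\|^2+\|x\|^4$, $B_0=I$ and $\xi_k\equiv0$. By induction, $s_k$, $y_k$ and $B_ks_k$ are parallel to $x_0$. Thus $B_kv=v$ for all $v\perp x_0$, while $\nabla^2f(0)=2I$. Theorem 3.6 must therefore allow $B_0$ to vary.

**Failure can occur on a hypersurface.** In Theorem 3.4, suppose instead that $w_i=0$ for some $\lambda_i\ne0$. Formula (8) below shows inductively that $v_i$ stays orthogonal to the normalized steps and that $E_kv_i=\lambda_iv_i$ for all $k$.

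## 5 Conclusion

Quasi-Newton matrices in the convex Broyden class can converge to a wrong limit, but this behavior is unstable. Under our assumptions it occurs only from a null set of starts, and arbitrarily small probes eliminate it. Whether the linear rate of Theorem 3.4 holds almost everywhere for nonquadratic objectives remains open.

## References

- P. T. Boggs and J. W. Tolle. Convergence properties of a class of rank-two updates. *SIAM J. Optim.* 4, 1994.
- R. H. Byrd and J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM J. Numer. Anal.* 26, 1989.
- A. R. Conn, N. I. M. Gould and Ph. L. Toint. Convergence of quasi-Newton matrices generated by the symmetric rank one update. *Math. Program.* 50, 1991.
- J. E. Dennis and J. J. Moré. A characterization of superlinear convergence and its application to quasi-Newton methods. *Math. Comp.* 28, 1974.
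- S. Fang, Y.-J. Liu, W. Yao, C. Yu and J. Zhang. qNBO: quasi-Newton meets bilevel optimization. *ICLR*, 2025.
- R.-P. Ge and M. J. D. Powell. The convergence of variable metric matrices in unconstrained optimization. *Math. Program.* 27, 1983.
- R. M. Gower and P. Richtárik. Randomized quasi-Newton updates are linearly convergent matrix inversion algorithms. *SIAM J. Matrix Anal. Appl.* 38, 2017.
- J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.* 176, 2019.
- D. Lin, H. Ye and Z. Zhang. Explicit convergence rates of greedy and random quasi-Newton methods. *JMLR* 23, 2022.
- Z. Ramzi, F. Mannel, S. Bai, J.-L. Starck, P. Ciuciu and T. Moreau. SHINE: SHaring the INverse Estimate from the forward pass for bi-level optimization and implicit models. *ICLR*, 2022.
- A. Rodomanov and Y. Nesterov. Greedy quasi-Newton methods with explicit superlinear convergence. *SIAM J. Optim.* 31, 2021.
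- J. Stoer. The convergence of matrices generated by rank-2 methods from the restricted β-class of Broyden. *Numer. Math.* 44, 1984.

## A Outline of appendix

- Appendix B.1 collects properties of the updates.
- Appendix B.2 sketches the proof of Theorem 3.6.
- Appendix B.3 proves Theorem 3.4.
- Appendix B.4 proves Theorem 3.6 and Corollary 3.7.
- Appendix B.5 proves Theorem 3.8.

## B Proof of the results in Section 3.2

**Normalization.** Fix a nondegenerate minimizer $x^*$ with Hessian $A$. The update is covariant under $x\mapsto A^{1/2}(x-x^*)$ and $B\mapsto A^{-1/2}BA^{-1/2}$. In these coordinates, $x^*=0$, $\nabla^2f(0)=I$, $E_k=I-B_k^{-1}$, and

$$s_k=-\alpha_kB_k^{-1}G_k(x_k),\qquad G_k(x):=\nabla f(x)+\xi_k\|A^{1/2}\nabla f(x)\|A^{-1/2}d_k .$$

We have $G_k(0)=0$, and for small $\varepsilon$,

$$G_k-\mathrm{id}\ \text{ is }O(\varepsilon+\xi_k)\text{-Lipschitz on }\{\|x\|\le\varepsilon\}. \tag{4}$$

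Write $u_k=s_k/\|s_k\|$, $P_k=I-u_ku_k^T$ and $\theta_k=\|(B_k-I)u_k\|$.

### B.1 Results on quasi-Newton updates

The next two lemmas are classical in substance, and we prove them to cover the probes. The potential is that of Byrd & Nocedal (1989), taken relative to averaged Hessians as in Fang et al. (2025).

**Lemma B.1.** *Along a regular run with $\xi_k\to0$:*

1. *the $B_k$ stay in a compact subset of $\mathbb S^n_{++}$, and $\sum_k\theta_k^2<\infty$;*
2. *$\|x_{k+1}\|/\|x_k\|\to0$ and $\|B_{k+1}-B_k\|\to0$;*
3. *each ordered singular value of $B_k-I$ converges.*

*Proof.* First consider an update with $y=s$. In an orthonormal basis beginning with $s/\|s\|$, write $B=\begin{pmatrix}a&b^T\\ b&W\end{pmatrix}$ and $S=W-bb^T/a$. Then

$$B_+=1\oplus\big(W-(1-\phi)bb^T/a\big)=1\oplus\big(S+\phi\,bb^T/a\big). \tag{5}$$

For $\Psi(J,B):=\operatorname{tr}(J^{-1}B)-\ln\det(J^{-1}B)$, this gives

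$$\Psi(I,B)-\Psi(I,B_+)=(a-1-\ln a)+(1-\phi)\frac{\|b\|^2}{a}+\ln\Big(1+\phi\,\frac{b^TS^{-1}b}{a}\Big).$$

This is nonnegative. On compact subsets of $\mathbb S^n_{++}$, it is at least a positive multiple of $(a-1)^2+\|b\|^2$.

Now let $J_k=\int_0^1\nabla^2f(x_k+ts_k)\,dt$ and $e_k=\|J_k-I\|$. Then $y_k=J_ks_k$ and $\sum e_k<\infty$. Discarding finitely many indices, assume $e_k\le1/12$. By covariance, the calculation above shows that $D_k:=\Psi(J_k,B_k)-\Psi(J_k,B_{k+1})\ge0$.

Since $\Psi(I,B)\ge\max\{n,\operatorname{tr}B/2\}$,

$$|\Psi(J_k,B)-\Psi(I,B)|\le2e_k(\operatorname{tr}B+n)\le6e_k\Psi(I,B).$$

Consequently,

$$(1-6e_k)\Psi(I,B_{k+1})\le(1+6e_k)\Psi(I,B_k)-D_k. \tag{6}$$

Hence $\Psi(I,B_k)$ is bounded, which gives compactness, and $\sum D_k<\infty$. By compactness, $\|(B_k-J_k)u_k\|^2=O(D_k)$. This proves part 1.

When $\alpha_k=1$,

$$x_{k+1}=(I-B_k)s_k+x_k-G_k(x_k). \tag{7}$$

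As $\|s_k\|=O(\|x_k\|)$, part 1 and (4) give $\|x_{k+1}\|=o(\|x_k\|)$.

The map $U$ is smooth and invariant under a common scaling of its arguments. Replacing $y_k$ by $s_k$ therefore changes the update by $O(e_k)$, and (5) yields

$$B_{k+1}-I=P_k(B_k-I)P_k+O(\theta_k^2+e_k).$$

Since $\|(B_k-I)-P_k(B_k-I)P_k\|\le2\theta_k$, part 2 follows. Multiplication by $P_k$ increases no singular value. Each singular value of $B_k-I$ thus has summable increases, which proves part 3. ∎

**Lemma B.2.** *Fix $B_0\succ0$ and take $\alpha_k\equiv1$. If $\|x_0\|$ and $\sup_k\xi_k$ are small enough, the run is regular or stops at $0$.*

*Proof.* We show inductively that $\sum_{j<k}e_j\le1/12$ and $\|x_j\|\le R2^{-j}\|x_0\|$ for $j\le k$, where $R\ge1$ depends only on $B_0$, $n$ and $\phi$.

Under this hypothesis, (6) confines $B_0,\dots,B_k$ to a fixed compact set and bounds $\sum_{j\le k}\theta_j^2$, independently of $R$. For small $R\|x_0\|$ and $\sup_j\xi_j$, (4) and (7) give $\|x_{j+1}\|\le(c\theta_j+\frac14)\|x_j\|$ for $j\le k$. By the AM–GM and Cauchy–Schwarz inequalities,

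$$\|x_{k+1}\|\le\Big(\frac{c'}{\sqrt{k+1}}+\frac14\Big)^{k+1}\|x_0\|.$$

Take $R=\max\{1,\sup_{m\ge1}(2c'/\sqrt m+\frac12)^m\}$. Since $e_j=O(\|x_j\|+\|x_{j+1}\|)$, the hypothesis persists when $\|x_0\|$ is small. It also ensures $s_j^Ty_j>0$ until the run stops. ∎

### B.2 Proof sketch of Theorem 3.6

**Step 1: Reducing to stalled runs.** By Lemma B.1, a regular run with a wrong limit eventually contracts very quickly, while $E_k$ keeps an eigenvalue away from zero.

**Step 2: Separating stalled runs.** Two such runs cannot start with the same matrix at points that differ along the corresponding eigenvector. By Fubini's theorem, their starting states form a null set.

**Step 3: Returning to the initial data.** The secant equation shows that each iteration is a local diffeomorphism almost everywhere. Preimages of null sets are therefore null.

### B.3 Proof of Theorem 3.4

Here $y_k=s_k$, so the inverse BFGS formula reads $E_{k+1}=P_kE_kP_k$. In an orthonormal basis beginning with $u_k$, write

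$$E_k=\begin{pmatrix}a_k&b_k^T\\ b_k&W_k\end{pmatrix},\qquad \beta_k^{-1}=1-a_k-b_k^T(I-W_k)^{-1}b_k>0.$$

Set $\tau_k=1-\alpha_k/\beta_k$ and $\rho_k=(\tau_k^2+\|b_k\|^2)^{1/2}$. We have $B_ku_k=\beta_k(1,(I-W_k)^{-1}b_k)$ and $x_{k+1}=s_k-B_ks_k/\alpha_k$. Therefore

$$E_{k+1}=0\oplus W_k,\qquad -B_{k+1}^{-1}x_{k+1}=\frac{\beta_k\|s_k\|}{\alpha_k}(\tau_k,b_k). \tag{8}$$

The run stops if $\rho_k=0$. Otherwise $u_{k+1}=(\tau_k,b_k)/\rho_k$.

Define $p_k(\lambda)=\det(\lambda I-E_k)$ and $q_k(\lambda)=\det(\lambda I-W_k)$. Then

$$\frac{q_k}{p_k}=u_k^T(\lambda I-E_k)^{-1}u_k,\qquad \frac{p_k}{q_k}=\lambda-a_k-b_k^T(\lambda I-W_k)^{-1}b_k .$$

Using the first identity at $k+1$ and the second at $k$ gives

$$p_{k+1}=\lambda q_k,\qquad \rho_k^2q_{k+1}=(\lambda^2-a_k\lambda+\tau_k^2)q_k-\lambda p_k. \tag{9}$$

**Lemma B.3.** *Every iterate with $k\ge1$ satisfies $\|E_k\|\le2\big(4^{n-1}\Gamma\prod_{j<k}\rho_j\big)^{1/k}$.*

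*Proof.* Since $q_0(\lambda_i)=w_ip_0'(\lambda_i)\ne0$, the polynomials $p_0$ and $q_0$ have no common root. By (9) and induction, $p_j$ and $q_j$ have no common nonzero root. By Cauchy interlacing, their nonzero roots are simple.

If $\rho_j=0$, then $b_j=0$ and $q_j$ divides $p_j$. This forces $W_j=0$, so $E_{j+1}=0$. We may therefore assume that $E_k\neq0$ and $s_k\neq0$.

Put $\delta=\|E_k\|/2$ and $\chi(\lambda)=\max\{|\lambda|-\delta,0\}^{2n-2}$. For $j\le k$, define

$$V_j=\sum_{p_j(\lambda)=0,\ |\lambda|>\delta}\frac{\chi(\lambda)}{p_j'(\lambda)q_j(\lambda)}.$$

Each denominator is positive, because $q_j(\lambda)/p_j'(\lambda)$ is the squared component of $u_j$ along the corresponding eigenvector. Also, $V_0\le\Gamma^2$.

Consider the divided difference of $\chi$ at the $2n-1$ roots of $p_jq_j$. Only $0$ can be a repeated root, and $\chi$ vanishes near $0$. This divided difference is nonnegative, since $\chi^{(2n-3)}$ is Lipschitz and nondecreasing. (This is the usual sign argument for Gaussian quadrature errors.) Written out, it says

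$$V_j\ \ge\sum_{q_j(\mu)=0,\ |\mu|>\delta}\frac{-\chi(\mu)}{p_j(\mu)q_j'(\mu)} .$$

For $j<k$, (9) shows that each such $\mu$ satisfies

$$0<\frac1{p_{j+1}'(\mu)q_{j+1}(\mu)}=\frac{\rho_j^2}{\mu^2}\cdot\frac{-1}{p_j(\mu)q_j'(\mu)} .$$

Hence $V_{j+1}\le(\rho_j/\delta)^2V_j$.

All roots of $p_kq_k$ lie in $[-2\delta,2\delta]$. An eigenvalue of modulus $2\delta$ therefore contributes at least $\delta^{2n-2}/(4\delta)^{2n-2}$ to $V_k$. Thus $4^{2-2n}\le\Gamma^2\delta^{-2k}\prod_{j<k}\rho_j^2$, as claimed. ∎

**Lemma B.4.** *If $\alpha_k\equiv1$ and $\|E_0\|\le1/2$, then $\prod_{j<k}\rho_j\le2^{k/2}e^{-k^2/(36n)}$.*

*Proof.* We have $\|E_j\|\le1/2$ for all $j$. Hence $|\tau_j|\le|a_j|+2\|b_j\|^2\le|a_j|+\|b_j\|$, and

$$\rho_j^2\le2a_j^2+3\|b_j\|^2<1. \tag{10}$$

Fix $\delta>0$ and put $\zeta_j=p_{j+1}(\mathrm i\delta)/p_j(\mathrm i\delta)$. Let $\nu_j$ be the spectral probability measure of $E_j$ at $u_j$. Then

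$$\zeta_j=\int\frac{\mathrm i\delta}{\mathrm i\delta-\lambda}\,d\nu_j,\qquad |\zeta_j|^2\le\operatorname{Re}\zeta_j=1-\omega_j,\qquad \omega_j:=\int\frac{\lambda^2}{\delta^2+\lambda^2}\,d\nu_j,$$

where the inequality is Jensen's. The product of the $|\zeta_j|^2$ telescopes and is at least $(1+1/(4\delta^2))^{-n}$. So at most $n\ln(1+1/(4\delta^2))/\ln(5/4)$ indices have $|\zeta_j|^2<4/5$.

Suppose that $\rho_j>0$ and $|\zeta_j|^2,|\zeta_{j+1}|^2\ge4/5$. Divide the second identity in (9) by $q_j$, set $\lambda=\mathrm i\delta$, and take real parts:

$$\|b_j\|^2=\rho_j^2\omega_{j+1}+\delta^2\big(\operatorname{Re}\zeta_j^{-1}-1\big)\le\rho_j^2/5+\delta^2/8 .$$

Cauchy–Schwarz gives $a_j^2\le\omega_j(\delta^2+a_j^2+\|b_j\|^2)$, so $a_j^2\le(\delta^2+\|b_j\|^2)/4$. Substituting into (10) gives $\rho_j^2\le\frac7{10}\rho_j^2+\frac{15}{16}\delta^2$, and hence $\rho_j<2\delta$.

Taking $t=2\delta$, we conclude that

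$$\#\{j:\rho_j\ge t\}\le9n\ln(1+t^{-2}).$$

As every $\rho_j<1$, the $m$-th largest is at most $\sqrt2\,e^{-m/(18n)}$. Multiplying over $m=1,\dots,k$ proves the lemma. ∎

*Proof of Theorem 3.4.* Lemmas B.3 and B.4 give (3), and the proof of Lemma B.3 handles a run that stops.

For an infinite run with general $E_0$, the identity $\|E_j\|_F^2-\|E_{j+1}\|_F^2=a_j^2+2\|b_j\|^2$ gives $a_j,b_j\to0$. Moreover, $\lambda_{\max}(E_j)\le\max\{0,\lambda_{\max}(E_0)\}<1$, so $(I-W_j)^{-1}$ is bounded. As $\alpha_j=1$ eventually, $\rho_j\to0$, and Lemma B.3 gives $E_k\to0$.

Lemma B.4 therefore applies from some index on, and $(\prod_{j<k}\rho_j)^{1/k}=O(e^{-k/(36n)})$. Applying Lemma B.3 again finishes the proof. ∎

### B.4 Proof of Theorem 3.6

Fix an integer $L\ge2$ and $\varepsilon>0$. Call an infinite run *$(L,\varepsilon)$-stalled from $K$* if, for all $k\ge K$:

- **(S1)** $L^{-1}I\preceq B_k\preceq LI$ and $\|E_{k+1}-E_k\|\le\varepsilon$;
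- **(S2)** every eigenvalue of $E_k$ has modulus at most $\varepsilon$ or at least $1/L$, and $\|E_k\|\ge1/L$;
- **(S3)** $\alpha_k=1$, $\xi_k\le\varepsilon$, $0<\|x_k\|\le\varepsilon$ and $\|x_{k+1}\|\le\varepsilon\|x_k\|$.

Consider a regular run with $\xi_k\to0$ and $B_k\not\to I$. By Lemma B.1, each singular value of $B_k-I$ tends to zero or to a positive number, and the largest has a positive limit. The eigenvalues of $E_k$ are $(\beta-1)/\beta$, where $\beta$ ranges over the eigenvalues of $B_k$. Together with the rest of Lemma B.1, this gives:

$$\text{for some }L\text{ and every }\varepsilon>0,\text{ the run is }(L,\varepsilon)\text{-stalled from some }K. \tag{11}$$

For two runs $(x_k,B_k)$ and $(x_k',B_k')$, write

$$\Delta_k=x_k'-x_k,\quad m_k=\max\{\|x_k\|,\|x_k'\|\},\quad r_k=\frac{\|\Delta_k\|}{m_k}\le2,\quad h_k=\|B_k'-B_k\|.$$

Below, $E_k$ belongs to the first run. The letter $C$ denotes constants depending only on $f$, $x^*$, $\phi$ and $L$.

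**Lemma B.5 (separation).** *The following holds for all sufficiently small $\varepsilon$, depending only on $f$, $x^*$, $\phi$ and $L$. Let two runs be $(L,\varepsilon)$-stalled from $K$.*

1. *If $k\ge K$ and $r_k\le1/2$, then $h_{k+1}\le C(h_k+r_k+\varepsilon r_{k+1})$.*
2. *If the runs use the same maps $G_k$ for $k\ge K$, then the following condition fails at $k=K$:*

$$\Delta_k\neq0,\qquad \|E_k\Delta_k\|\ge\frac{\|\Delta_k\|}{2L},\qquad h_k\le\sqrt\varepsilon\,r_k. \tag{12}$$

*Proof.* If $r_k\le1/2$, both iterates have norm in $[m_k/2,m_k]$. For small $\varepsilon$, the triple $(s_k/m_k,\,y_k/m_k,\,B_k)$ and its primed counterpart then lie in the compact set

$$\{(s,y,B):\ \tfrac14\le\|s\|\le2,\ \ \|y-s\|\le\tfrac12\|s\|,\ \ L^{-1}I\preceq B\preceq LI\}.$$

The map $(s,y,B)\mapsto B+U(s,y,Bs)$ is smooth near this set, and hence Lipschitz on it. By scale invariance,

$$h_{k+1}\le C\big(h_k+(\|\Delta_k\|+\|\Delta_{k+1}\|)/m_k\big).$$

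Since $m_{k+1}\le\varepsilon m_k$, part 1 follows.

For part 2, we show that (12) at $k$ implies (12) at $k+1$. Subtracting the two iterations gives $\Delta_{k+1}=E_k\Delta_k+\eta_k$, where

$$\eta_k=-B_k^{-1}\big(G_k(x_k')-G_k(x_k)-\Delta_k\big)-\big((B_k')^{-1}-B_k^{-1}\big)G_k(x_k').$$

By (4), (S1), (S3) and (12),

$$\|\eta_k\|\le C\varepsilon\|\Delta_k\|+Ch_km_k\le C\sqrt\varepsilon\,\|\Delta_k\|.$$

For small $\varepsilon$, it follows that

$$\|\Delta_{k+1}\|\ge\frac{\|\Delta_k\|}{4L},\qquad r_{k+1}\ge\frac{r_k}{4L\varepsilon}. \tag{13}$$

In particular, $\Delta_{k+1}\neq0$.

Since $E_k$ is symmetric, (S2) gives $\|E_k^2\Delta_k\|\ge L^{-1}(\|E_k\Delta_k\|-\varepsilon\|\Delta_k\|)$. Using (S1), the bound on $\eta_k$, and (13),

$$\|E_{k+1}\Delta_{k+1}\|\ge\|E_k^2\Delta_k\|-C\sqrt\varepsilon\|\Delta_k\|\ge\frac{\|\Delta_{k+1}\|}{L}-C\sqrt\varepsilon\|\Delta_k\|\ge\frac{\|\Delta_{k+1}\|}{2L}.$$

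Finally, $r_{k+1}\le2$ and (13) force $r_k\le8L\varepsilon\le1/2$, so part 1 applies. Since $h_k\le r_k\le4L\varepsilon r_{k+1}$, it gives $h_{k+1}\le C\varepsilon r_{k+1}\le\sqrt\varepsilon\,r_{k+1}$.

Thus (12) at $K$ would hold forever. Then (13) would give $r_k\to\infty$, contradicting $r_k\le2$. ∎

For each $x^*$ and $L$, fix such an $\varepsilon$. Let $\mathcal Z_{x^*,L}$ be the set of states $(x,B)$ whose classical unit-step run is $(L,\varepsilon)$-stalled from $0$.

**Lemma B.6.** *The set $\mathcal Z_{x^*,L}$ is null.*

*Proof.* The set is Borel, since it is defined by countably many Borel conditions. Fix $B$ with a nonempty section. By (S2), $I-B^{-1}$ has an eigenvector $v$ whose eigenvalue has modulus at least $1/L$.

Two distinct points of the section on a line parallel to $v$ would satisfy (12) with $h_0=0$. So each such line meets the section at most once. By Fubini's theorem the section is null, and hence so is $\mathcal Z_{x^*,L}$. ∎

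One classical iteration with stepsize $\alpha$ is the map

$$\Phi_\alpha(x,B)=(x_+,B_+)=\big(x+s,\ B+U(s,y,-\alpha\nabla f(x))\big),$$

where $s=-\alpha B^{-1}\nabla f(x)$ and $y=\nabla f(x+s)-\nabla f(x)$. It is $C^1$ on the open set where $s^Ty>0$, which we take as its domain.

**Lemma B.7.** *Under Assumption 3.2, preimages of null sets under $\Phi_\alpha$ are null.*

*Proof.* Put $M=B_+-\nabla^2f(x)$. We first show that $D\Phi_\alpha$ is invertible whenever $M$ is. Let $(\dot x,\dot B)$ lie in its kernel, so that $\dot x_+=0$ and $\dot B_+=0$. Differentiating the secant equation

$$B_+(x_+-x)=\nabla f(x_+)-\nabla f(x)$$

gives $M\dot x=0$, so $\dot x=0$. All three arguments of $U$ are functions of $(x,x_+)$, so they have zero derivative. Hence $\dot B=\dot B_+=0$.

Next we show that $M$ is invertible almost everywhere. Fix $x$ with $g=\nabla f(x)\ne0$. The map $B\mapsto s$ is a submersion, because its derivative $\dot B\mapsto-B^{-1}\dot Bs$ is onto. By Assumption 3.2, $w:=y-\nabla^2f(x)s$ is nonzero for almost every $s$.

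Fix such an $s$ with $s^Ty>0$. On the fiber $\{B\succ0:Bs=-\alpha g\}$, the matrix $M$ is $B$ plus a constant. It therefore ranges over a relatively open subset of the affine space $\{M=M^T:Ms=w\}$.

This affine space contains an invertible matrix, namely $\|w\|/\|s\|$ times a symmetric orthogonal matrix taking $s/\|s\|$ to $w/\|w\|$. So the determinant is a nonzero polynomial on it, and vanishes only on a null subset of the fiber. Fubini's theorem, applied in local submersion coordinates and then in $x$, shows that $\{\det M=0\}$ is null.

By the inverse function theorem, the rest of the domain is covered by countably many open sets on which $\Phi_\alpha$ is a $C^1$ diffeomorphism. This proves the lemma. ∎

*Proof of Theorem 3.6.* Nondegenerate minimizers are isolated, so there are countably many. Returning to the original coordinates, let $\mathcal Z$ be the union of all sets $\mathcal Z_{x^*,L}$ and $\{x^*\}\times\mathbb S^n_{++}$. Define

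$$\mathcal N=\bigcup_{K\ge0}\ \bigcup_{\alpha_0,\dots,\alpha_{K-1}\in\mathcal S}\big(\Phi_{\alpha_{K-1}}\circ\dots\circ\Phi_{\alpha_0}\big)^{-1}(\mathcal Z).$$

By Lemmas B.6 and B.7, this is a countable union of null sets. By (11), every regular run with $B_k\not\to\nabla^2f(x^*)$ starts in $\mathcal N$. ∎

*Proof of Corollary 3.7.* We use the following result of Byrd & Nocedal (1989). Suppose that $f$ is $C^2$ and strongly convex, with Hessian Lipschitz near the minimizer. Then, for any $x_0$ and $B_0\succ0$, an infinite run of BFGS with this backtracking rule converges R-linearly and eventually accepts $\alpha_k=1$.

Strong convexity gives $s_k^Ty_k>0$, so every infinite run is regular. If $f$ is not quadratic, Theorem 3.6 applies, and runs that stop at $x^*$ also start in $\mathcal N$. If $f$ is quadratic, Theorem 3.4 and Remark 3.5 apply. ∎

### B.5 Proof of Theorem 3.8

There are countably many sequences in $\mathcal S$ that are eventually $1$. By (11), it suffices to fix one of them, together with $x^*$, $L$ and $K$, and to show that the resulting run is $(L,\varepsilon)$-stalled from $K$ with probability zero. Here $\varepsilon$ is small enough for Lemma B.5, and also satisfies $\varepsilon\le1/(2L)$ and $C\varepsilon\le\sqrt\varepsilon$.

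This event is Borel. Condition on all $d_j$ with $j\ne K$, which fixes $(x_K,B_K)$. We may assume that some value of $d_K$ gives a stalled run. Then $g_K\ne0$, and $E_K$ has an eigenvector $v$ whose eigenvalue has modulus at least $1/L$. Since $\xi_K>0$, the map $d_K\mapsto x_{K+1}$ is affine and invertible.

Suppose that two values of $d_K$ give stalled runs, with $\Delta_{K+1}$ a nonzero multiple of $v$. By (S1),

$$\|E_{K+1}\Delta_{K+1}\|\ge(L^{-1}-\varepsilon)\|\Delta_{K+1}\|\ge\frac{\|\Delta_{K+1}\|}{2L}.$$

Since $h_K=r_K=0$, part 1 of Lemma B.5 gives $h_{K+1}\le C\varepsilon r_{K+1}\le\sqrt\varepsilon\,r_{K+1}$. Thus (12) holds at $K+1$. The two runs share all maps $G_k$ with $k\ge K+1$, which contradicts part 2 of that lemma.

Hence the values of $x_{K+1}$ that give a stalled run meet each line parallel to $v$ at most once, and so form a null set. As $x_{K+1}$ has a conditional density, the conditional probability of stalling is zero. Integrating over the remaining $d_j$ completes the proof. ∎
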